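# A DIRECT CONVERGENCE PROOF FOR THE DYNAMIC KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n$ be regression functions on $R^k$ whose points of minimum move by the rule $\theta_{n+1}=g_n(\theta_n)+v_n$, with $g_n$ known and $v_n$ unknown. Let $X_{n+1}$ be obtained from $g_n(X_n)$ by one Kiefer-Wolfowitz step, under the usual conditions on bias, noise and step sizes. Suppose that the gradients grow at most linearly and point away from $\theta_n$, uniformly in $n$ on each annulus. Suppose also that $g_n$ is $\gamma_n$-Lipschitz, $\sum(\gamma_n^2-1)^+<\infty$ and $\sum\|v_n\|<\infty$. We give a short proof of Sorour's theorem that $\|X_n-\theta_n\|\to0$ with probability one. The proof needs only the basic rules of conditional expectation and Markov's inequality. It uses neither the Robbins-Siegmund theorem nor any martingale convergence theorem, and it dispenses with Sorour's additional assumption that $g_n(x)-g_n(y)-v_n$ converges.

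## 1. INTRODUCTION

Dupač [1], [2] adapted stochastic approximation, including the procedure of Kiefer and Wolfowitz [6], to a target with a nearly linear trend. Non-linear trends were admitted in the Robbins-Monro case by Uosaki [13] in one dimension and by Sorour [11] in several. The corresponding Kiefer-Wolfowitz result is the main theorem (Theorem 4.1) of Sorour [12], and it is the subject of this paper. The separate result of [12] on asymptotic normality is not treated.

The proof in [12] expands the squared error over a whole iteration and collects additive and multiplicative remainders. It then quotes the theorem of Robbins and Siegmund [10], which rests on the supermartingale convergence theorem. Finally it appeals to an extra condition, G3, to link the error after prediction with the error before it. The supermartingale method goes back to Gladyshev [3] and remains standard; see Karandikar and Vidyasagar [5] for a fixed target. Karandikar, Rao and Vidyasagar [4] give another method, under a contraction condition that is not available here. Neri, Pischke and Powell [9] replace the convergence theorem by Ville's inequality [14]. They build a supermartingale by dividing by a product and adding a conditional tail sum, apply a concave function to it, and assume a regularity condition in the mean.

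Two choices let us omit these constructions. First, we measure an error of size $t$ by $\log(1+t^2)$ before making any estimate. All remainders are then additive and summable, so the inequalities can simply be added. Second, we list the errors before and after prediction in a single sequence. The two halves of an iteration are then estimated separately, no cross terms arise, and G3 is not needed.

The proof ends with a classical idea: find a time at which the error is probably small, and show by stopping that it probably stays small. This is the stability argument of Kushner [7], based on the proof of Ville's inequality; the closest recent form is in [9]. It is written out in full below. Concave changes of a Lyapunov function are also known: Laruelle and Pagès [8] use $\sqrt{1+x}$, and $\log(1+x)$ is among the examples in [9].

Sections 2 and 3 give the procedure and the conditions. Section 4 contains the whole proof. Section 5 reads off from it a finite-time bound under an added moment condition.

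## 2. DESCRIPTION OF THE PROCEDURE

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $z^+=\max(z,0)$, and $\chi$ for an indicator. Relations between random variables hold with probability one.

The function $M_n:R^k\to R$ has gradient $D_n$ and a unique point of minimum $\theta_n$, and

$$\theta_{n+1}=g_n(\theta_n)+v_n, \tag{2.1}$$

where $g_n:R^k\to R^k$ is known. Given positive numbers $a_n,c_n$ and any random vector $X_1$, each iteration consists of a prediction and a correction:

$$X_n^*=g_n(X_n),\qquad X_{n+1}=X_n^*-a_n(\overline D_n+d_n). \tag{2.2}$$

Here $d_n$ is the noise. With $e_i$ the $i$th unit vector, $\overline D_n$ has components

$$\overline D_n^{\,i}=\frac{M_{n+1}(X_n^*+c_ne_i)-M_{n+1}(X_n^*-c_ne_i)}{2c_n}.$$

Let $\mathcal F_n$ be increasing $\sigma$-fields such that $X_n$, $\theta_n$, $v_n$, $\overline D_n$ and $D_{n+1}(X_n^*)$ are $\mathcal F_n$-measurable, and let $E_n$ be the expectation given $\mathcal F_n$. As in [12], there are constants $k_1,k_2$ with

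$$E_nd_n=0,\qquad E_n\|d_n\|^2\le k_1c_n^{-2}, \tag{2.3}$$

$$\|\overline D_n-D_{n+1}(X_n^*)\|\le k_2c_n. \tag{2.4}$$

**Remark :** Theorem 4.1 of [12] concerns non-random $M_n$ and $v_n$, with $\mathcal F_n=\sigma(X_1,\dots,X_n)$. The measurability requirement is then automatic. Our formulation also admits a random trend, provided the noise is centred given the trend so far. All constants in the conditions below are non-random.

## 3. CONDITIONS

We keep the labels of [12], correcting evident misprints.

*Conditions on the regression functions*

**M1 :** For some $A,B\ge0$ and all $n,x$, we have $\|D_n(x)\|\le A\|x-\theta_n\|+B$.

**M2 :** For each $0<\rho<1$, the product $\langle x-\theta_n,D_n(x)\rangle$ is bounded below by a positive constant over all $n$ and $x$ with $\rho<\|x-\theta_n\|<1/\rho$.

*Conditions on the step sizes*

**A1 :** $\sum a_n=\infty$, while $\sum a_nc_n$, $\sum a_n^2$ and $\sum a_n^2c_n^{-2}$ are finite.

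*Conditions on the trend*

**G1 :** For some numbers $\gamma_n>0$ and all $x,y$, we have $\|g_n(x)-g_n(y)\|\le\gamma_n\|x-y\|$.

**G2 :** $\sum(\gamma_n^2-1)^+<\infty$.

**G4 :** $\sum\|v_n\|<\infty$.

Condition G3 of [12] requires $g_n(x)-g_n(y)-v_n$ to converge for all $x,y$. It excludes, for example, $g_n(x)=(-1)^nx$. We do not assume it.

## 4. ASYMPTOTIC CONVERGENCE

**Theorem 4.1.** For the procedure of Section 2, conditions M1, M2, A1, G1, G2 and G4 imply that

$$\lim_{n\to\infty}\|X_n-\theta_n\|=0\quad\text{with probability one.}$$

**Proof :** Put $\ell(t)=\log(1+t^2)$ for $t\ge0$. Then $0\le\ell'\le1$, and $\log u\le u-1$ gives

$$\ell(s)-\ell(t)\le\frac{s^2-t^2}{1+t^2}. \tag{4.1}$$

List the errors in the order in which they occur:

$$V_{2n-1}=\ell(\|X_n-\theta_n\|),\qquad V_{2n}=\ell(\|X_n^*-\theta_{n+1}\|).$$

Both are $\mathcal F_n$-measurable. We show that $V_j\to0$.

*Step 1: prediction.* By (2.1) and G1, $\|X_n^*-\theta_{n+1}\|\le\gamma_n\|X_n-\theta_n\|+\|v_n\|$. Hence $0\le\ell'\le1$ and (4.1) give

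$$V_{2n}\le V_{2n-1}+\beta_{2n-1},\qquad\text{where }\ \beta_{2n-1}=\|v_n\|+(\gamma_n^2-1)^+. \tag{4.2}$$

*Step 2: correction.* Write $Y=X_n^*-\theta_{n+1}$ and $w=1+\|Y\|^2$, so that $X_{n+1}-\theta_{n+1}=Y-a_n\overline D_n-a_nd_n$. Clearly $\|Y\|\le w$. By M1 and (2.4), $\|\overline D_n\|^2\le(A+B+k_2c_n)^2w$. Apply (4.1) and take $E_n$. The terms linear in $d_n$ vanish by (2.3), and with (2.4) we get

$$\begin{aligned}
E_nV_{2n+1}&\le V_{2n}+\frac{-2a_n\langle Y,\overline D_n\rangle+a_n^2\|\overline D_n\|^2+k_1a_n^2c_n^{-2}}{w}\\
&\le V_{2n}+\beta_{2n}-a_n\,\frac{2\langle Y,D_{n+1}(X_n^*)\rangle}{w},
\end{aligned}$$

where $\beta_{2n}=2k_2a_nc_n+a_n^2(A+B+k_2c_n)^2+k_1a_n^2c_n^{-2}$.

Let $0<\delta<1$. By M2 the last fraction is non-negative. It is at least a constant $\eta(\delta)>0$ when $\delta<V_{2n}<1/\delta$, because this confines $\|Y\|$ to a compact subset of $(0,\infty)$. Thus

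$$E_nV_{2n+1}\le V_{2n}+\beta_{2n}-\eta(\delta)\,a_n\,\chi\{\delta<V_{2n}<1/\delta\}. \tag{4.3}$$

*Step 3: summation.* By A1, G2 and G4, $\sum\beta_j<\infty$. We may assume that $V_1+\sum\beta_j\le K$ for a constant $K$. Indeed, multiply $V_j$ and $\beta_j$ by $\chi\{V_1+\beta_1+\dots+\beta_j\le K\}$. These indicators decrease in $j$ and are $\mathcal F_n$-measurable for $j\le 2n$, so (4.2) and (4.3) persist. Nothing changes on the event $\{V_1+\sum\beta_j\le K\}$, whose probability tends to one as $K\to\infty$.

Put $p_n=P(\delta<V_{2n}<1/\delta)$ and $r_n=\sum_{j\ge2n}E\beta_j$, so that $r_n\to0$. Taking expectations in (4.2) and (4.3) and adding, we obtain

$$EV_j\le K\ \text{ for all } j,\qquad \eta(\delta)\sum_n a_np_n\le K. \tag{4.4}$$

Since $\sum a_n=\infty$, it follows that $\liminf p_n=0$.

Fix $\varepsilon>0$ and $n$. Let $S=\{V_{2n}\le\delta\}$, and let $\tau\le\infty$ be the first $j\ge2n$ with $V_j>\varepsilon$. The event $S\cap\{\tau>j\}$ is determined by $V_{2n},\dots,V_j$. So for $J>2n$, (4.2) and (4.3) give

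$$\begin{aligned}
\varepsilon P(S,\ \tau\le J)&\le E\big[\chi_S V_{\min(\tau,J)}\big]\\
&=E\big[\chi_SV_{2n}\big]+\sum_{j=2n}^{J-1}E\big[\chi_{S\cap\{\tau>j\}}(V_{j+1}-V_j)\big]\le\delta+r_n.
\end{aligned}$$

By Markov's inequality and (4.4), the complement of $S$ has probability at most $p_n+K\delta$. Letting $J\to\infty$, we find

$$P\Big(\sup_{j\ge2n}V_j>\varepsilon\Big)\le\frac{\delta+r_n}{\varepsilon}+p_n+K\delta. \tag{4.5}$$

The lower limit in $n$ gives $P(\limsup V_j>\varepsilon)\le\delta/\varepsilon+K\delta$. Let $\delta\to0$ and then $\varepsilon\to0$. Thus $V_j\to0$ with probability one, and the odd indices give the theorem. ∎

**Remark :** Steps 1 and 2 take the place of the computation in [12]. Step 3 takes the place of the Robbins-Siegmund theorem, of the supermartingale convergence theorem behind it, and of the closing appeal to G3. No moment of $X_1$ is required.

## 5. A FINITE-TIME BOUND FOR THE PROCEDURE

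Let $V_j$, $\beta_j$, $r_n$ and $\eta(\delta)$ be as in Section 4, without the truncation.

**Theorem 5.1.** In addition to the assumptions of Theorem 4.1, suppose that $K=EV_1+\sum E\beta_j$ is finite, as it is when $X_1$ and the trend are non-random. Then for $t>0$, $0<\delta<1$ and $1\le m\le N$,

$$P\Big(\sup_{i>N}\|X_i-\theta_i\|>t\Big)\le\frac{\delta+r_m}{\log(1+t^2)}+\frac{K}{\eta(\delta)(a_m+\dots+a_N)}+K\delta .$$

**Proof :** The derivation of (4.4) and (4.5) used only $EV_1+\sum E\beta_j\le K$, so no truncation is needed. By (4.4), some $n$ with $m\le n\le N$ satisfies $\eta(\delta)(a_m+\dots+a_N)p_n\le K$. Apply (4.5) with this $n$ and $\varepsilon=\ell(t)$, and use $r_n\le r_m$. ∎

## REFERENCES

[1] Dupač, V. (1965), A dynamic stochastic approximation method. Ann. Math. Statist. 36, 1695-1702.

[2] Dupač, V. (1966), Stochastic approximations in the presence of trend. Czechoslovak Math. J. 16, 454-461.

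[3] Gladyshev, E. G. (1965), On stochastic approximation. Theory Probab. Appl. 10, 275-278.

[4] Karandikar, R. L., Rao, B. V. and Vidyasagar, M. (2025), Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

[5] Karandikar, R. L. and Vidyasagar, M. (2023), Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

[6] Kiefer, J. and Wolfowitz, J. (1952), Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23, 462-466.

[7] Kushner, H. J. (1967), Stochastic Stability and Control. Academic Press, New York.

[8] Laruelle, S. and Pagès, G. (2010), Stochastic approximation with averaging innovation applied to finance. arXiv:1007.3578.

[9] Neri, M., Pischke, N. and Powell, T. (2026), An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation. arXiv:2504.12922, version of May 2026.

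[10] Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics (J. S. Rustagi, ed.), Academic Press, 233-257.

[11] Sorour, E. (1978), On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika 14, 28-37.

[12] Sorour, E., On dynamic Kiefer-Wolfowitz stochastic approximation procedures. Military Technical College, Cairo.

[13] Uosaki, K. (1974), Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2, 1042-1048.

[14] Ville, J. (1939), Étude critique de la notion de collectif. Gauthier-Villars, Paris.
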